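# Transfer learning from quantile estimators alone: the minimax rate and the value of a small target sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ source databases of size $m$ releases only its ordinary quantile regression estimator. A target sample of size $n\le m$ from the same model is observed in full. We determine the minimax rate for the regression coefficients, up to constants, when $K$ is at most polynomial in $m$. Without target data, no way of combining the sources has an error of smaller order than $1/m$. The known barrier $K=O(m)$ for averaging is therefore a loss of information. A target sample lowers the floor to $1/(mn^\alpha)$. At the median, $\alpha=1/2$ and the target covariates suffice. At every other quantile, $\alpha=r/(2r+1)$ for error densities of smoothness $r$, and the target responses are necessary. The optimal estimator is a linearized optimal-transport median of the source estimators.

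## 1 Introduction

Fitted coefficients are often available when the data behind them are not. Ciuperca (2026) studies transfer learning for quantile regression in this situation. A large source supplies its unpenalized estimator, which is then refined on a smaller target sample from the same model. In the regime recommended there, the estimators of the nonzero coefficients keep the limit law of the source estimator, so the target does not affect the rate. We show that a small target does affect the rate when there are many sources, and we find by exactly how much.

The usual way to combine $K$ estimators, each based on $m$ observations, is to average them. Volgushev, Chao and Cheng (2019) showed that the average behaves like the estimator computed on all $N=mK$ observations when $K=o(\sqrt N)$, up to a logarithm. They also showed that this restriction is necessary for averaging. Its cause is a bias of order $1/m$, studied by Franguridi, Gafarov and Wüthrich (2025).

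The known remedies ask more of the sources. Zhang, Duchi and Wainwright (2013) require a second fit on a subsample, for smooth losses. Chen, Liu and Zhang (2019) and Tan, Battey and Zhou (2022) return to the source data in several rounds. Li and Wang (2026) transmit specially constructed representatives. To our knowledge, what can be achieved from the ordinary estimators themselves has not been determined.

We prove that the minimax error in dimension $p\ge2$ has order

$$\frac{\nu}{\sqrt{mK}}+\frac1{mn^\alpha}.$$

The explicit factor $\nu$ equals 1 for $K\le m^r$. The upper bound reads most of the bias from the shape of the cloud of source estimators. The lower bound constructs models with different coefficients whose quantile estimators have the same law up to an arbitrary power of $1/m$.

Several ingredients come from earlier work. The exact density of a regression quantile is due to Koenker and Bassett (1978), and Portnoy (2012) used it to obtain expansions. Saddlepoint expansions for multivariate M-estimators go back to Field (1982). Transport-based quantiles were introduced by Chernozhukov et al. (2017). Manole et al. (2023) analyze transport maps pointwise by linearizing the Monge–Ampère equation. We solve our linearized equation with the Ornstein–Uhlenbeck semigroup, as in Stein's method (Barbour, 1990).

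Section 2 gives the model and the estimator, Section 3 the results, and Section 4 the algorithm. All proofs are in Section 5. The paper contains no numerical study.

## 2 Model and estimation method

We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $u=(u_1,u')$, and $\phi_V$ for the $\mathcal N(0,V)$ density. For a symmetric 3-tensor $T$, the matrix $T(u,\cdot,\cdot)$ is denoted by $T(u)$. The numbers $p\ge2$, $\tau\in(0,1)$, $r\ge1$, $L$ and $q$ are fixed. Constants $c,C$ depend only on them, and $m$ is large.

Consider $mK+n$ independent copies of $(X,Y)$, where

$$Y=X\cdot\beta^*+\varepsilon,\qquad X=(1,Z)\in\mathbb R^p .$$

The $n$ target pairs are observed. The others form $K$ sources of size $m$, and source $k$ releases only

$$\widetilde\beta_k=\arg\min_b\sum_{i\in\text{source }k}\rho_\tau(Y_i-X_i\cdot b),\qquad \rho_\tau(t)=t(\tau-1_{t<0}).$$

We make three assumptions.

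**(A1)** $Z$ lies in the unit ball of $\mathbb R^{p-1}$ and has a density bounded by $L$.

**(A2)** Given $X$, the error has distribution function $F(\cdot|X)$ and density $f(\cdot|X)$, with $F(0|X)=\tau$. On $[-1,1]$, this density is at least $1/L$ and has Hölder $C^r$ norm at most $L$. Here $C^r$ means that the derivative of order $\lceil r\rceil-1$ is Hölder with exponent $r-\lceil r\rceil+1$, so $r=1$ is the usual Lipschitz condition.

**(A3)** $1\le n\le m$ and $1\le K\le m^q$.

Let $\mathcal M$ be the class of models satisfying (A1) and (A2), with arbitrary $\beta^*$. Put $\kappa=1/2-\tau$ and

$$\Omega=\tau(1-\tau)\mathbb E[XX^\top],\qquad U=\tau(1-\tau)\mathbb E[X^{\otimes3}],$$

$$H=\mathbb E[f(0|X)XX^\top],\qquad T=\mathbb E[f(0|X)X^{\otimes3}],$$

$$V=H^{-1}\Omega H^{-1},\qquad \Gamma=\Omega^{-1}H=H^{-1}V^{-1}.$$

The eigenvalues of $\Omega$, $H$, $V$ and $\Gamma$ lie in $[c,C]$. Define the operator

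$$\mathcal L\Phi(u)=\operatorname{tr}\{H^{-1}\nabla^2\Phi(u)\}-\Gamma u\cdot\nabla\Phi(u)$$

and the odd polynomial $P=P_3+P_1$, where

$$\begin{aligned}P_3(u)&=\kappa\{T(u,\Gamma u,\Gamma u)-\tfrac13U(\Gamma u,\Gamma u,\Gamma u)\},\\ P_1(u)&=\kappa\operatorname{tr}\{\Omega^{-1}U(\Gamma u)-\Omega^{-1}T(u)-H^{-1}T(\Gamma u)\}.\end{aligned}\tag{1}$$

At the median, $P=0$.

The nonquadratic part of the population loss is

$$W(b)=\mathbb E[\rho_\tau(\varepsilon-X\cdot b)-\rho_\tau(\varepsilon)]-\tfrac12b^\top Hb .$$

We multiply $W$ by a fixed smooth cutoff, equal to 1 for $|b|\le1/4$ and to 0 for $|b|\ge1/2$, and set $\Phi_m(u)=m^{3/2}W(u/\sqrt m)$. By (A2), $\nabla W$ is bounded in $C^{r+1}$, $\nabla^2\Phi_m$ is $C$-Lipschitz, and $|\nabla^j\Phi_m(u)|\le C|u|^{3-j}$ for $j\le2$.

We shall prove that $\sqrt m(\widetilde\beta_k-\beta^*)$ has density

$$g^*(u)=\phi_V(u)\Big\{1+\frac{\mathcal L\Phi_m(u)+P(u)}{\sqrt m}+O\Big(\frac{(1+|u|)^6}{m}\Big)\Big\},\qquad |u|\le3\log m.\tag{2}$$

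The function $\Phi_m$ is unknown, but $\nabla\Phi_m(0)=0$, and this locates $\beta^*$. Informally, the gradient of the convex population loss transports the law of $\widetilde\beta_k$ to a Gaussian law determined by the design, apart from the correction $P$. The point it sends to zero is $\beta^*$.

Let $\psi$ be a smooth even kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put

$$h=\min\{1,(m^r/K)^{1/(2r+p)}\},\qquad\psi_h(u)=h^{-p}\psi(u/h),$$

$$\chi=\int_0^\infty e^{t\mathcal L}\Big(\frac{\nabla\psi_h}{\phi_V}\Big)\,dt .\tag{3}$$

If $K\le m$, our estimator $\widehat\beta$ is the average of the $\widetilde\beta_k$. If $K>m$, let $K_1=\lfloor K/2\rfloor$, let $\bar\beta$ be the average of the first $K_1$ estimators, and set

$$\widehat\beta=\bar\beta-\frac{\widehat H^{-1}}{\sqrt m}\Big\{\frac1{K-K_1}\sum_{k>K_1}\widehat\chi\big(\sqrt m(\widetilde\beta_k-\bar\beta)\big)-\frac1{\sqrt m}\int\widehat\chi\,\widehat P\,\phi_{\widehat V}\Big\}.\tag{4}$$

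The hats denote the plug-in estimates specified in Section 4. They use only the target and the first $K_1$ sources.

## 3 Asymptotic properties of $\widehat\beta$

Define

$$\nu=\begin{cases}\sqrt{\log(e/h)},&p=2,\\ h^{1-p/2},&p\ge3,\end{cases}\qquad \alpha=\begin{cases}1/2,&\tau=1/2,\\ r/(2r+1),&\tau\ne1/2,\end{cases}$$

$$R=\frac{\nu}{\sqrt{mK}}+\frac1{mn^\alpha}.$$

**Theorem 3.1.** *As $m\to\infty$, $|\widehat\beta-\beta^*|=O_{\mathbb P}(R)$, uniformly over $\mathcal M$ and over $K,n$ satisfying (A3). If $\tau=1/2$, the estimator does not use the target responses.*

**Theorem 3.2.** *Let $L$ be large enough, depending on $p,\tau,r$. There is $c>0$ such that, for all large $m$ and all $K,n$ satisfying (A3),*

$$\inf_{\check\beta}\ \sup_{\mathcal M}\ \mathbb P\big(|\check\beta-\beta^*|\ge cR\big)\ge\frac14 .$$

*The infimum is over all functions of the source estimators and the target sample. If $\tau\ne1/2$, the bound holds even for one fixed, known law of $X$.*

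These theorems have four consequences.

*Without a target, averaging is rate optimal.* Its error is $O_{\mathbb P}((mK)^{-1/2}+m^{-1})$, by (9) below. Theorem 3.2 with $n=1$ shows that no rule does better. Thus $K=O(\sqrt N)$ is necessary for every method of aggregation to attain the rate $N^{-1/2}$.

*A small target removes this barrier.* The rate $N^{-1/2}$ is attainable if and only if

$$K=O\big(\min\{m^r,\ mn^{2\alpha}\}\big).$$

At the median, with $r\ge2$ and $n=m$, this allows $N^{2/3}$ sources. For every $r\ge1$, the error is $o_{\mathbb P}(1/m)$ as soon as $K/m$ and $n$ diverge, however slowly. By comparison, estimating the usual bias formula on the target requires $f'(0|X)$. The standard rate for that is $n^{-(r-1)/(2r+1)}$, which gives no gain when $r=1$.

*The median is exceptional.* At the median, unlabeled target covariates give the whole improvement. At any other quantile, even exact knowledge of the covariate law leaves the floor at $1/m$ if no responses are observed.

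*Very many sources bring a curse of dimensionality.* For $K>m^r$, the first term of $R$ exceeds $N^{-1/2}$ only by the square root of a logarithm when $p=2$. When $p\ge3$, it equals $(Km^{p/2})^{-(r+1)/(2r+p)}$.

The lower bound $1/(mn^\alpha)$ uses errors whose law depends on $X$. If $\varepsilon$ is known to be independent of $X$, then $T=H_{11}U/\{\tau(1-\tau)\}$. Estimating $T$ by this formula gives Theorem 3.1 with $\alpha=1/2$ at every quantile. We do not claim optimality in that smaller model.

The rate $R$ is also the threshold for variable selection. Let $\mathcal S^*=\{j:\beta_j^*\ne0\}$, with the intercept included among the coefficients.

**Corollary 3.3.** *If $t_m/R\to\infty$ and $\min_{j\in\mathcal S^*}|\beta^*_j|\ge2t_m$, then $\{j:|\widehat\beta_j|>t_m\}=\mathcal S^*$ with probability tending to 1. Under the conditions of Theorem 3.2, no rule recovers $\mathcal S^*$ with probability above $3/4$ uniformly over models with $\min_{j\in\mathcal S^*}|\beta_j^*|\ge cR$.*

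## 4 Algorithm

**Input:** $\widetilde\beta_1,\dots,\widetilde\beta_K$ and the target sample $(X_i,Y_i)_{i\le n}$.

1. If $K\le m$, return the average of the source estimators.
2. Compute the mean $\bar\beta$ of the first $K_1$ estimators. Let $\widehat V$ be $m$ times their empirical covariance.
3. Compute $\widehat\Omega$ and $\widehat U$ from the empirical moments of the target covariates. Raise the eigenvalues of $\widehat\Omega$ to at least $c_0$, a positive lower bound for $\lambda_{\min}(\Omega)$ on $\mathcal M$.
4. Let $\widehat H$ be the unique positive definite solution of $\widehat H\widehat V\widehat H=\widehat\Omega$:
$$\widehat H=\widehat V^{-1/2}(\widehat V^{1/2}\widehat\Omega\widehat V^{1/2})^{1/2}\widehat V^{-1/2}.$$
5. If $\tau\ne1/2$, take $a=\frac12n^{-1/(2r+1)}$ and a univariate kernel $\psi^{(1)}$ with the same properties as $\psi$. Compute
$$\widehat T=\frac1{na}\sum_{i\le n}\psi^{(1)}\Big(\frac{Y_i-X_i\cdot\bar\beta}{a}\Big)X_i^{\otimes3}.$$
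6. Insert these estimates in (1) and (3), and return (4).

No optimization is needed, because the semigroup in (3) is an explicit Gaussian integral:

$$e^{t\mathcal L}G(y)=\int k_t(y,u)G(u)\,du,\qquad k_t(y,u)=\phi_{V_t}(u-e^{-t\Gamma}y),$$

where $V_t=V-e^{-t\Gamma}Ve^{-t\Gamma^\top}$.

## 5 Proofs of Theorems

### 5.1 The density of a source estimator

By equivariance, take $\beta^*=0$, and write $\widetilde\beta$ for one source estimator. For $|b|\le1/2$ and $\zeta\in\mathbb C^p$, define

$$\xi_b=X(1_{Y<X\cdot b}-\tau),\qquad M_b(\zeta)=\mathbb Ee^{\zeta\cdot\xi_b},\qquad\omega(z)=\int_{-\tau}^{1-\tau}e^{az}da,$$

$$H_b(\zeta)=\mathbb E[f(X\cdot b|X)\,\omega(\zeta\cdot X)XX^\top],$$

$$D_b(\zeta)=\sum_{j\in\mathbb Z}e^{-2\pi ij\vartheta}\det H_b(\zeta+2\pi ije_1),$$

where $\vartheta=(m-p)\tau$ modulo 1. Let $\mathbb S=[-\pi,\pi]\times\mathbb R^{p-1}$.

**Lemma 5.1.** *The estimator $\widetilde\beta$ is almost surely unique. For $|b|\le1/2$ and every real $\lambda$ with $|\lambda|\le1$, its density is*

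$$g(b)=\frac{m!}{(m-p)!\,(2\pi)^p}\int_{\mathbb S}M_b(\lambda+it)^{m-p}D_b(\lambda+it)\,dt.\tag{5}$$

*Proof.* Almost surely the observations are in general position, and some minimizer interpolates exactly $p$ of them. Suppose $b$ interpolates the first $p$, whose design matrix is $\mathbf X$. Let $S$ be the sum of $\xi_b$ over the other observations. The subgradient condition says that $b$ is a minimizer exactly when

$$-S\in\mathcal P:=\Big\{\sum_{i\le p}a_iX_i:\ a_i\in[-\tau,1-\tau]\Big\}.$$

It is the unique minimizer if $-S$ is interior to $\mathcal P$.

Given the first $p$ observations and the signs of the other residuals, $S$ has a density on a hyperplane $\{s_1=\text{constant}\}$. Each facet of $\mathcal P$ contains a direction $X_i$, because $p\ge2$, and so is transversal to that hyperplane. Hence the boundary of $\mathcal P$, and each translate of it, has probability zero. This proves uniqueness. For fixed $b$, it also proves continuity of

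$$\varrho(v)=\mathbb E\Big[|\det\mathbf X|\prod_{i\le p}f(X_i\cdot b|X_i)\,1_{v-S\in\mathcal P}\Big].$$

The change of variables from the $p$ interpolated responses to $b$ gives $g(b)=\binom mp\varrho(0)$. Parametrizing $\mathcal P$ by the $a_i$ and applying the Cauchy–Binet identity gives

$$\int e^{\zeta\cdot v}\varrho(v)\,dv=M_b(\zeta)^{m-p}\,\mathbb E\Big[(\det\mathbf X)^2\prod_{i\le p}f(X_i\cdot b|X_i)\omega(\zeta\cdot X_i)\Big]=p!\,M_b(\zeta)^{m-p}\det H_b(\zeta).$$

We have $|\det H_b(\zeta)|\le C\,\mathbb E|\omega(\zeta\cdot X)|^2$, and $|\omega(z)|\le C/(1+|z|)$ for bounded $\operatorname{Re}z$. So the series defining $D_b$ has a uniformly bounded absolute sum. Plancherel's theorem and (A1) give $\int_{\mathbb S}|M_b(\lambda+it)|^2dt\le C$. Finally, $M_b(\zeta+2\pi ie_1)=e^{-2\pi i\tau}M_b(\zeta)$. Fourier inversion is therefore valid, and folding the integral onto $\mathbb S$ gives (5). ∎

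**Lemma 5.2.** *There is $b_0>0$ such that the following holds uniformly on $\mathcal M$ and for $|b|\le b_0$. The function $M_b$ has a unique real minimizer $\lambda(b)=O(|b|)$, and $I(b):=-\log M_b(\lambda(b))\asymp|b|^2$. For each fixed $\ell\ge1$,*

$$g(b)=\Big(\frac m{2\pi}\Big)^{p/2}e^{-mI(b)}\Big\{\sum_{j<\ell}m^{-j}A_j(b)+O(m^{-\ell})\Big\}.\tag{6}$$

*The $A_j$ are bounded and depend on $m$ only through $\vartheta$. Moreover $A_0\asymp1$, and*

$$\begin{aligned}I(b)&=\tfrac12b^\top V^{-1}b+\Gamma b\cdot\nabla W(b)-P_3(b)+O(|b|^4),\\ \log A_0(b)&=-\tfrac12\log\det V+\operatorname{tr}\{H^{-1}\nabla^2W(b)\}+P_1(b)+O(|b|^2).\end{aligned}\tag{7}$$

*If $X$ and $F(t|X)$ are smooth functions of $t$, of a fixed bounded random vector and of a finite-dimensional parameter, then $I$ and the $A_j$ are smooth in $b$ and that parameter. Their derivatives are bounded uniformly in $\vartheta$.*

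*Finally, $\mathbb P(|\widetilde\beta|>t)\le Ce^{-cmt^2}$ for $0\le t\le b_0$.*

*Proof.* For small $b$ and $|\lambda|\le1$, tilt the law of $\xi_b$ by $e^{\lambda\cdot\xi_b}$. The result is a mixture of $(1-\tau)(1,Z^+)$ and $-\tau(1,Z^-)$. Both weights are bounded below, and $Z^\pm$ have uniformly bounded densities on the unit ball. In particular, the covariance $\nabla^2\log M_b(\lambda)$ has eigenvalues in $[c,C]$. Since $\mu(b):=\mathbb E\xi_b=Hb+\nabla W(b)$ has norm of order $|b|$, the assertions on $\lambda(b)$ and $I(b)$ follow.

The same mixture representation gives

$$|M_b(\lambda+it)|/M_b(\lambda)\le1-c\min(|t|^2,1),\qquad t\in\mathbb S.\tag{8}$$

Near zero, this follows from the covariance bound. If $t'$ is bounded away from zero, a bounded density on the ball cannot concentrate the phase near one value modulo $2\pi$. If $t'$ is small compared with $t_1$, the phases of the two components differ by nearly $t_1\in[-\pi,\pi]$.

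Take $\lambda=\lambda(b)$ in (5). By (8) and the $L^2$ bound on $M_b$, the region outside a small fixed neighborhood of $t=0$ contributes $O(e^{-mI(b)-cm})$.

Inside that neighborhood, the phase $\log M_b$ and the amplitude $M_b^{-p}D_b$ have bounded derivatives of all orders in $t$. The only critical point is $t=0$, and it is uniformly nondegenerate. Laplace's method (Hörmander, 1990, Theorem 7.7.5) then gives a uniform expansion in powers of $1/m$. Its coefficients are smooth functions of finitely many derivatives of the phase and amplitude at zero. This proves (6) and the smoothness assertion, with

$$A_0(b)=M_b(\lambda)^{-p}D_b(\lambda)\det\{\nabla^2\log M_b(\lambda)\}^{-1/2}.$$

To obtain (7), note that $\xi_b$ has covariance $\Omega+2\kappa T(b)+O(|b|^2)$ and third cumulant $2\kappa U+O(|b|)$. For $\lambda=O(|b|)$, therefore,

$$\log M_b(\lambda)=\lambda\cdot\mu(b)+\tfrac12\lambda^\top\Omega\lambda+\kappa T(b,\lambda,\lambda)+\tfrac\kappa3U(\lambda,\lambda,\lambda)+O(|b|^4).$$

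The minimizer is $-\Omega^{-1}\mu(b)+O(|b|^2)=-\Gamma b+O(|b|^2)$. Substitution gives the formula for $I$.

For $j\ne0$ and small $z$, $\omega(z+2\pi ij)=O(|z|/|j|)$. Hence $D_b(\lambda)=\det H_b(\lambda)+O(|b|^2)$. Also $M_b(\lambda)=1+O(|b|^2)$, and

$$H_b(\lambda)=H+\nabla^2W(b)-\kappa T(\Gamma b)+O(|b|^2),$$

$$\nabla^2\log M_b(\lambda)=\Omega+2\kappa T(b)-2\kappa U(\Gamma b)+O(|b|^2).$$

Expanding the two determinants gives the formula for $\log A_0$.

On the sphere $|b|=b_0$, the population excess loss is at least $cb_0^2$. The loss differences are bounded and Lipschitz in $b$. Hoeffding's inequality on a fixed net, together with convexity, gives $\mathbb P(|\widetilde\beta|>b_0)\le Ce^{-cm}$. Integrating (6) gives the remaining tail bound. ∎

Setting $b=u/\sqrt m$ in (6) and (7) proves (2).

### 5.2 Proof of Theorem 3.1

**Lemma 5.3.** *Let $H,V$ be positive definite with eigenvalues in a fixed compact subset of $(0,\infty)$. The function $\chi$ is odd, and*

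$$\int|\chi|e^{2|u|}\phi_V\le C,\qquad\int|\chi|^2\phi_V\le C\nu^2 .$$

*For every twice continuously differentiable $\Phi$ whose derivatives up to order two grow at most polynomially,*

$$\int\chi\,(\mathcal L\Phi)\,\phi_V=\int\psi_h\nabla\Phi .$$

*Proof.* Put $G=\nabla\psi_h/\phi_V$. It is odd, so $\chi$ is odd. The Ornstein–Uhlenbeck semigroup is self-adjoint on $L^2(\phi_V)$, with spectral gap $\lambda_{\min}(\Gamma)\ge c$. For $t\le1$, the eigenvalues of $V_t$ have order $t$.

We have $\langle G,e^{t\mathcal L}G\rangle\le\|G\|^2\le Ch^{-p-2}$. We also have

$$\langle G,e^{t\mathcal L}G\rangle=\iint\nabla\psi_h(y)\cdot\nabla\psi_h(u)\,\frac{k_t(y,u)}{\phi_V(u)}\,dy\,du .$$

Integration by parts in both variables bounds this by $Ct^{-1-p/2}$ for $t\le1$. The spectral gap then bounds it by $Ce^{-ct}$ for $t\ge1$. Thus

$$\|\chi\|^2=\int_0^\infty t\langle G,e^{t\mathcal L}G\rangle\,dt\le C+C\int_0^1t\min(h^{-p-2},t^{-1-p/2})\,dt\le C\nu^2.$$

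By reversibility,

$$\phi_V(u)\,e^{t\mathcal L}G(u)=-\int\psi_h(y)\nabla_yk_t(y,u)\,dy.$$

So $\int|e^{t\mathcal L}G|e^{2|u|}\phi_V\le Ct^{-1/2}$ for $t\le1$. For $t\ge1$, Cauchy–Schwarz gives the bound $Ce^{-ct}$. Integrating in $t$ proves the weighted bound.

Finally, since $G$ has mean zero,

$$\int\chi(\mathcal L\Phi)\phi_V=\int_0^\infty\frac d{dt}\int G\,(e^{t\mathcal L}\Phi)\,\phi_V\;dt=-\int\Phi\nabla\psi_h=\int\psi_h\nabla\Phi.\qquad∎$$

*Preliminary estimates.* By Lemma 5.2 and (A3), all the vectors $\sqrt m(\widetilde\beta_k-\beta^*)$ have norm at most $\log m$ with probability tending to 1. Truncate them at that level. By (2), they have mean $O(m^{-1/2})$, second moment $V+O(m^{-1/2})$, and bounded fourth moments. In particular,

$$\Big|K^{-1}\sum_k\widetilde\beta_k-\beta^*\Big|=O_{\mathbb P}\big((mK)^{-1/2}+m^{-1}\big).\tag{9}$$

This proves the theorem for $K\le m$.

Suppose now that $K>m$, and put $d=\sqrt m(\beta^*-\bar\beta)$. The same moment bounds give $|d|+|\widehat V-V|=O_{\mathbb P}(m^{-1/2})$. Since $n\le m$, the errors of $\widehat\Omega$, $\widehat U$ and $\widehat H$ are $O_{\mathbb P}(n^{-1/2})$.

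When $\tau\ne1/2$, the estimator $\widehat T$ has conditional bias $O(a^r+|\bar\beta-\beta^*|)$ and conditional variance $O(1/(na))$. When $\tau=1/2$, both $P$ and $\widehat P$ vanish. In either case, the coefficients of $\widehat P-P$ are $O_{\mathbb P}(n^{-\alpha})$.

*The correction step.* Condition on the target and the first $K_1$ sources. Work on an event of probability arbitrarily close to 1 on which these bounds hold with fixed constants. The vectors $u_k=\sqrt m(\widetilde\beta_k-\bar\beta)$, $k>K_1$, are then independent with density $g^*(u-d)$.

Use (2), the bounds on $\Phi_m$, and $m^{-1}\le m^{-1/2}n^{-\alpha}$. For $|u|\le2\log m$, they give

$$\frac{g^*(u-d)}{\phi_{\widehat V}(u)}=1+E(u)+d^\top\widehat V^{-1}u+\frac{\widehat{\mathcal L}\Phi_m(u)+\widehat P(u)}{\sqrt m}+O\Big(\frac{(1+|u|)^6}{\sqrt m\,n^\alpha}\Big).$$

Here $E$ is the first-order term of $\phi_V/\phi_{\widehat V}$, an even polynomial. The even terms integrate to zero against $\widehat\chi$. Also $d^\top\widehat V^{-1}u=\widehat{\mathcal L}(-\widehat Hd\cdot u)$. Lemma 5.3 now yields

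$$\mathbb E\big[\widehat\chi(u_k)1_{|u_k|\le2\log m}\big]=-\widehat Hd+\frac1{\sqrt m}\int\psi_h\nabla\Phi_m+\frac1{\sqrt m}\int\widehat\chi\widehat P\phi_{\widehat V}+O(m^{-1/2}n^{-\alpha}).$$

The weighted bound of that lemma controls both the remainder and the extension of the integrals to $\mathbb R^p$.

Since $\nabla W(0)=0$, the vanishing moments of $\psi$ give

$$\Big|\int\psi_h\nabla\Phi_m\Big|=m\Big|\int\psi(y)\nabla W(hy/\sqrt m)\,dy\Big|\le Cm(h/\sqrt m)^{r+1}.$$

On the truncation ball, $g^*(u-d)\le2\phi_{\widehat V}(u)$. The average of the truncated variables therefore has variance at most $C\nu^2/K$. With probability tending to 1, the truncation changes none of them. Substitution in (4) gives

$$|\widehat\beta-\beta^*|=O_{\mathbb P}\Big((h/\sqrt m)^{r+1}+\frac\nu{\sqrt{mK}}+\frac1{mn^\alpha}\Big).$$

By the choice of $h$, the first term is at most the second. ∎

### 5.3 Proof of Theorem 3.2

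For each term of $R$, we construct two models whose coefficients differ by a constant multiple of that term. The laws of the observed data will be within $1/2$ in total variation. Le Cam's two-point argument then proves the theorem.

Throughout, $Z$ has a spherically symmetric density, supported in the ball of radius $1/2$, whose square root is smooth. Let $f_0$ be the Cauchy density shifted to have $\tau$-quantile zero, and let $F_0$ be its distribution function.

#### Step 1. The term $\nu/\sqrt{mK}$

If $K\le m^r$, then $\nu=1$. Take independent errors with density $f_0$ and shift the intercept by $c/\sqrt{mK}$. For small $c$, even the laws of all $mK+n$ raw observations are within $1/2$ in total variation.

Now let $K>m^r$. Put $a=h/\sqrt m$, so that $Km^{p/2}a^{2r+p}=1$. Let $J=1$ if $p\ge3$, and $J=1+\lfloor\log_2(1/h)\rfloor$ if $p=2$. Choose a real Schwartz function $B$ with $B(0)=1$ whose Fourier transform vanishes near zero. Set

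$$a_l=2^la\le m^{-1/2},\qquad\eta=c_1a^{r+1}/\sqrt J,\qquad\Delta(y)=\eta\sum_{l=0}^{J-1}B(y/a_l).$$

For $s\in[0,1]$, let $Y$ be independent of $Z$ with distribution function $F_0+s\Delta$. We have $\|\Delta'\|_{C^r}\le Cc_1$ and $|\Delta'|\le Cc_1f_0$, so these models belong to $\mathcal M$ for small $c_1$. Their coefficients are $y_se_1$, where $y_s$ is the $\tau$-quantile of $Y$. Since $\Delta(0)=\eta J$,

$$y_0=0,\qquad |y_1|\asymp\eta J\asymp c_1\nu/\sqrt{mK},\qquad |y_s|\le m^{-1/2}.$$

The squared Hellinger distance between the two target samples is at most $n\int\Delta'^2/f_0\le Cn\eta^2/a=o(1)$.

For the sources we use a localization bound. For smooth $w$ and $j=0,1$,

$$\big|\mathbb E[B^{(j)}(X\cdot b/a_l)\,w(Z)]\big|\le C\|w\|_{C^{p+1}}(1+|b|/a_l)^{-p-1}.\tag{10}$$

If $|b_1|\ge2|b'|$, this follows from the decay of $B$. Otherwise, integrate by parts $p+1$ times in the direction $b'$. This is possible because $B$ has Schwartz antiderivatives of every order.

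Let $g_s$ be the density of a source estimator in model $s$, and let $|b|\le b_0/2$. Differentiate (5) in $s$, holding $\lambda$ fixed at its saddlepoint value, which is $O(|b|+m^{-1/2})$. We have

$$\partial_sM_b(\zeta)=\mathbb E\big[\Delta(X\cdot b)(e^{(1-\tau)\zeta\cdot X}-e^{-\tau\zeta\cdot X})\big],$$

$$\partial_sH_b(\zeta)=\mathbb E[\Delta'(X\cdot b)\,\omega(\zeta\cdot X)XX^\top].$$

The function $\omega$ and each of its derivatives, evaluated at $\zeta\cdot X+2\pi ij$, are $O((1+|\zeta|)/(1+|j|))$. Thus the differentiated series for $D_b$ converges, and (10) gives

$$|\partial_sM_b(\zeta)|\le C|\zeta|(1+|\zeta|)^C\eta\sum_l(1+|b|/a_l)^{-p-1},$$

$$|\partial_sD_b(\zeta)|\le C(1+|\zeta|)^C\eta\sum_la_l^{-1}(1+|b|/a_l)^{-p-1}.$$

One integration by parts in $Z$ gives $|M_b(\lambda+it)|\le C/(1+|t|)$ on $\mathbb S$. Together with (8), this yields

$$\int_{\mathbb S}\Big|\frac{M_b(\lambda+it)}{M_b(\lambda)}\Big|^{m-p-1}|t|^j(1+|t|)^Cdt\le Cm^{-(p+j)/2},\qquad j=0,1.$$

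These bounds justify the differentiation. Since $a_l\le m^{-1/2}$, we have $m(|b|+m^{-1/2})\le a_l^{-1}(1+|b|/a_l)$. Dividing by (6), we obtain

$$|\partial_s\log g_s(b)|\le C\eta\sum_la_l^{-1}(1+|b|/a_l)^{-p}.$$

The square of the sum has integral at most $CJa^{p-2}$. For $p\ge3$, this follows by scaling. For $p=2$, the sum is at most $C/(a+|b|)$, and also at most $Cm^{-1/2}/|b|^2$.

Since $g_s\le Cm^{p/2}$ on $|b|\le b_0/2$, and the mass outside is exponentially small,

$$K\int(\sqrt{g_1}-\sqrt{g_0})^2\le CKm^{p/2}\eta^2Ja^{p-2}+CKe^{-cm}=Cc_1^2+o(1).$$

A small $c_1$ completes this step.

#### Step 2. Two models with almost the same source law

The base model $f^0$ and its perturbation, indexed by a small number $\delta$, depend on the quantile.

- If $\tau\ne1/2$, put $f^0(t|z)=(1+z_1)f_0((1+z_1)t)$. Keep the design fixed. Choose a polynomial $w$ with $\mathbb E[w(Z)X^{\otimes3}]=e_2^{\otimes3}$. Contracting with $e_1$ shows that $\mathbb E[w(Z)XX^\top]=0$.
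- If $\tau=1/2$, let $f^0$ be a smooth positive density, independent of $z$, equal to $f_0$ outside $[-1,1]$, with median zero and $(f^0)'(0)\ne0$. Put $w=0$ and replace $Z$ by $(1+\delta)Z$.

The polynomial $w$ exists for the following reason. The map $\pi\mapsto\mathbb E[\pi(Z)(X\cdot b)^k]$ is a bijection from polynomials of degree at most $k$ in $z$ onto homogeneous polynomials of degree $k$ in $b$. Indeed, the dimensions agree, and the Gram matrix of the monomials in $Z$ is nonsingular.

Fix an integer $\ell\ge\max(3,2q+2)$. For $0\le k\le\ell-2$, choose a smooth function $B_k$ supported in $[-1,1]$, equal to $t^k$ on $[-1/2,1/2]$, with integral zero on each half-line. For $0<a\le1$, consider the model with coefficient $\beta$ and error density

$$f^0(t|z)+\delta w(z)B_0(t/a)+\sum_{k=0}^{\ell-2}a^kB_k(t/a)\pi_k(z),\qquad\deg\pi_k\le k+2.\tag{11}$$

Its conditional $\tau$-quantile is zero. Write $\theta=(\beta,\pi_0,\dots,\pi_{\ell-2})$.

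By (5), the source density on $|b-\beta|\le a/4$ is the same as for $a=1$. Using the functions of Lemma 5.2 for $a=1$, define

$$\Psi(b;\delta,\theta,x)=I(b-\beta)-x\log\sum_{j<\ell}x^jA_j(b-\beta).$$

This function is smooth near the origin, uniformly in $\vartheta$. For $|b-\beta|\le\min(b_0,a/4)$,

$$g(b)=(m/2\pi)^{p/2}\exp\{-m\Psi(b;\delta,\theta,1/m)\}\{1+O(m^{-\ell})\}.\tag{12}$$

We choose $\theta$ to satisfy the following *matching equations*: the Taylor coefficients at $b=0$, of degrees $1,\dots,\ell$, must be the same for $\Psi(\cdot;\delta,\theta,x)$ and $\Psi(\cdot;0,0,x)$.

At $(\delta,\theta,x)=0$, the derivative of this system in $\theta$ is invertible. To see this, note that a variation of $\beta$ changes $\Psi$ by $-\beta^\top V^{-1}b+O(|b|^2)$. Since $\lambda(b)$ minimizes $M_b$, the variation of $I$ in the direction $\pi_k$ is minus that of $\log M_b$ at fixed $\lambda=\lambda(b)$. It equals

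$$\Gamma b\cdot\nabla\Pi_k(b)+O(|b|^{k+3}),\qquad\Pi_k(b)=\frac{\mathbb E[\pi_k(Z)(X\cdot b)^{k+2}]}{(k+1)(k+2)}.$$

The map $\pi_k\mapsto\Pi_k$ is bijective. The operator $\Gamma b\cdot\nabla$ is invertible on homogeneous polynomials of positive degree, because $\Gamma$ is diagonalizable with positive eigenvalues. The derivative is thus block triangular with invertible diagonal blocks.

The implicit function theorem gives a smooth solution $\theta(\delta,x)$, with neighborhood and derivative bounds independent of $\vartheta$. By uniqueness, $\theta(0,x)=0$, so $\theta=O(|\delta|)$. At $x=0$, the equation of degree one is $\nabla I(-\beta)=0$, so $\beta(\delta,0)=0$. With $d(\delta)=\partial_x\beta(\delta,0)$, it follows that

$$\beta(\delta,x)=\delta x\{d'(0)+O(|\delta|+|x|)\}.\tag{13}$$

#### Step 3. The coefficients differ

We show that $d'(0)\ne0$. In this step, all quantities refer to the model $(\delta,\theta(\delta,0))$. Let $W_3$ be the cubic Taylor term of $W$.

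By (7), the matching equations of degrees two and three at $x=0$ say that $V$ and $\Gamma u\cdot\nabla W_3-P_3$ do not depend on $\delta$. Differentiating the equation of degree one in $x$ shows that $V^{-1}d+\nabla\log A_0(0)$ does not depend on $\delta$ either. Hence neither does the polynomial

$$Q=\mathcal L(W_3-Hd\cdot u)+P .$$

The operator $\mathcal L$ is invertible on odd polynomials of degree at most three. Write $\Lambda(Q)=\nabla(\mathcal L^{-1}Q)(0)$. Since $\nabla W_3(0)=0$,

$$Hd=\Lambda(P-Q).\tag{14}$$

In particular, $d$ does not depend on $\vartheta$.

*Case $\tau\ne1/2$.* Here $\Omega$, $U$ and $V$ are fixed, so $H$ is fixed by $HVH=\Omega$. This forces $\pi_0=0$. Consequently $T$ changes by exactly $\delta e_2^{\otimes3}$.

Our formulas are equivariant under linear changes of coordinates. Choose coordinates in which $H$ is the identity and $\Omega^{-1}=\Gamma=\operatorname{diag}(\gamma_i)$. The perturbation of $T$ becomes $\delta v^{\otimes3}$ for some $v\ne0$. Applying $\mathcal L$ to monomials gives, for distinct $i,j,k$,

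$$\Lambda(u_i)=-\frac{e_i}{\gamma_i},\qquad\Lambda(u_i^3)=-\frac{2e_i}{\gamma_i^2},\qquad\Lambda(u_iu_j^2)=-\frac{2e_i}{\gamma_i(\gamma_i+2\gamma_j)},\qquad\Lambda(u_iu_ju_k)=0.$$

Apart from terms of the last type, $\partial_\delta P$ equals

$$\kappa\sum_iv_i^3(\gamma_i^2u_i^3-2\gamma_iu_i)+\kappa\sum_{i\ne j}v_iv_j^2\big\{\gamma_j(\gamma_j+2\gamma_i)u_iu_j^2-(\gamma_i+\gamma_j)u_i\big\}.$$

Thus (14) gives

$$d_i'(0)=\kappa\,v_i\sum_jv_j^2\,\frac{\gamma_i-\gamma_j}{\gamma_i+2\gamma_j}.$$

Choose $i$ with the largest $\gamma_i$ among the indices for which $v_i\ne0$. Then $d_i'(0)\ne0$, unless all those $\gamma_i$ coincide.

If they did coincide, $H^{-1}e_2$ and $\Omega^{-1}e_2$ would be parallel in the original coordinates. There $\Omega$ is diagonal, so $He_2$ would be parallel to $e_2$. This is impossible, since $H_{12}=f_0(0)\mathbb EZ_1^2>0$.

*Case $\tau=1/2$.* Here $P=0$. The matrices $\Omega$ and $V$ are diagonal, and hence so are $H$ and $\Gamma$, with $\gamma_j=(\Omega_{jj}V_{jj})^{-1/2}$. At $\delta=0$, all the $\gamma_j$ have a common value $\gamma$. Therefore $H_{11}$ is constant, $\gamma_1=\gamma$, and $\gamma_j=\gamma/(1+\delta)$ for $j\ge2$.

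In the base model,

$$W_3(u)=\tfrac16(f^0)'(0)\{u_1^3+3\mathbb E[Z_1^2]\,u_1|u'|^2\}.$$

It follows that

$$Q=Q_1(u_1)+c_*\sum_{j\ge2}u_1(u_j^2-V_{jj}),\qquad c_*\ne0,$$

for an odd cubic $Q_1$. The action of $\mathcal L$ on functions of $u_1$ does not depend on $\delta$. Each $u_1(u_j^2-V_{jj})$ is an eigenfunction, with eigenvalue $-(\gamma_1+2\gamma_j)$. By (14),

$$H_{11}d_1(\delta)=\text{constant}-\frac{c_*\sum_{j\ge2}V_{jj}}{\gamma\{1+2/(1+\delta)\}}.$$

Its derivative at zero is nonzero.

#### Step 4. The term $1/(mn^\alpha)$

Take $a=n^{-1/(2r+1)}$ if $\tau\ne1/2$, and $a=1$ if $\tau=1/2$. Put $\delta=c_2n^{-\alpha}$ and $\theta=\theta(\delta,1/m)$. The perturbation in (11) has $C^r$ norm at most $C\delta a^{-r}\le Cc_2$. For small $c_2$, this model and the base model both belong to $\mathcal M$. By (13) and Step 3, their coefficients differ by at least $c\delta/m$.

For one target observation, the squared Hellinger distance is at most $C(\delta^2a+|\beta|^2)$. This includes the change of design at the median, where $a=1$. For the whole target sample it is therefore at most $Cc_2^2$.

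Let $g_0,g_1$ be the two source densities. Since $a\ge m^{-1/3}$, formula (12) applies on the ball $|b|\le2\log m/\sqrt m$. On that ball, the matching equations give

$$g_1(b)/g_0(b)=e^{c_m}\{1+O(\epsilon_m)\},\qquad\epsilon_m=m(\log m/\sqrt m)^{\ell+1},$$

where $c_m$ does not depend on $b$. Both laws give the ball mass $1-O(e^{-c\log^2m})$, so $c_m=O(\epsilon_m)$. The total variation distance for all $K$ sources is thus $O(K\epsilon_m)=o(1)$, by the choice of $\ell$.

For small $c_2$, the two laws of the observed data are within $1/2$ in total variation. When $\tau\ne1/2$, every construction above uses the same law of $X$. ∎

### 5.4 Proof of Corollary 3.3

On the event $|\widehat\beta-\beta^*|<t_m$, thresholding returns $\mathcal S^*$. This proves the first assertion.

For the second, take the pair of models from Section 5.3 that corresponds to the larger term of $R$. Their coefficients differ by at least $cR$ in some coordinate. Add the same vector to both, so that this coordinate vanishes in the first model and all other coordinates exceed $cR$ in both. By equivariance, the total variation distance is unchanged. The two supports differ, so any rule errs with probability at least $1/4$ under one of the models. ∎

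## References

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields* 84.

Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. *Ann. Statist.* 47.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45.

Ciuperca, G. (2026). Transfert learning and adaptive LASSO quantile. arXiv:2607.00847.

Field, C. (1982). Small sample asymptotic expansions for multivariate M-estimates. *Ann. Statist.* 10.

Franguridi, G., Gafarov, B. and Wüthrich, K. (2025). Bias correction for quantile regression estimators. *J. Econometrics*.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Li, K. and Wang, B. (2026). Clouded representatives and score matching for distributed quantile regression. arXiv:2611.07273.

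Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2023). Central limit theorems for smooth optimal transport maps. arXiv preprint.

Portnoy, S. (2012). Nearly root-n approximation for regression quantile processes. *Ann. Statist.* 40.

Tan, K. M., Battey, H. and Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *J. Mach. Learn. Res.* 23.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Ann. Statist.* 47.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14.
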